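# SIS Epidemics under Fast Imitation and Weak Seasonality: Sharp Stability Margins and Horseshoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SIS epidemic coupled with replicator dynamics of protection adoption, in the regime where susceptible individuals are partially protected at the endemic equilibrium. This equilibrium is stable for every value of the behavioral timescale $\epsilon$. We determine how much variation of the transmission rate this stability tolerates as $\epsilon\to0$. If the relative variation is below a constant times $\epsilon^{5/4}$, all interior trajectories synchronize. With a larger constant, some periodic variation produces a horseshoe. For a fixed periodic variation that is small in $C^2$, the critical smoothness is exactly $5/2$: any higher Hölder regularity gives synchronization for all small $\epsilon$, whereas some $C^{5/2}$ variation gives horseshoes along a sequence $\epsilon\to0$. Finally, every piecewise smooth periodic profile with $J\ge1$ jumps per period, applied with small amplitude $\eta$, yields topological entropy at least $J\log(1/\eta)-O(1)$ once $\epsilon\ll\eta^2$. The reduced model obtained by timescale separation predicts synchronization in all of these cases.

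## I. Introduction

People protect themselves when infection is common and relax when it is rare. Satapathi, Dhar, Hota and Srivastava [1] model this feedback by coupling the susceptible-infected-susceptible (SIS) epidemic with the replicator dynamics [2]. They prove that the endemic equilibrium with partial protection is locally stable whenever it exists. For behavior that evolves on a short timescale $\epsilon$, they pass to a scalar switched equation and prove that its solutions converge. This reduction was later applied to reinfection [3] and to networks [4].

The simulations in [1] show, however, that trajectories oscillate more as $\epsilon$ decreases. In SIR-type models, Schecter [5] and Della Marca et al. [6] showed that fast imitation switches with a delay governed by an entry-exit function. These observations raise the question of how robust the stability in [1] is. The question has practical content, since transmission rates change with weather, policy and school terms [7].

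Periodic forcing is a well-known source of chaos in epidemic models with immunity. There are rigorous results for SIR-type models [8], [9], and numerical results for SIRS-type models with delayed mitigation [10], [11]. The closest rigorous work on replicator dynamics is that of Pireddu [12], who follows [13] in obtaining horseshoes for periodically switched conservative games. On the side of stability, Ortega [14] found optimal bounds on the restoring force under which a damped Duffing-type equation has a unique, asymptotically stable periodic response. We are not aware of earlier matching bounds on the amplitude or smoothness of the forcing that an epidemic-behavioral model tolerates.

In this paper, we establish such bounds for the model of [1]. We first extend local stability to global synchronization under time-varying transmission (Proposition 1). We then construct examples showing that the exponents in this extension cannot be improved (Proposition 2). Last, we show that fast imitation needs no tuning of the input to produce a horseshoe: every sufficiently weak, piecewise smooth seasonal profile with a jump produces one (Proposition 3).

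Several of our tools are borrowed. The horseshoes are detected by stretching along paths [15], [16]. The mechanism of a kick followed by shear is familiar from [17], and the limiting map behind Proposition 2 is the Ikeda map [18]. The scale at which a resonance becomes nonlinear is classical [19]. The main work here is to make the estimates global and uniform in $\epsilon$, to identify the critical regularity, and to treat the strongly nonlinear oscillations caused by jumps.

## II. Coupled Epidemic and Behavioral Model with Varying Transmission

Let $y$ be the infected proportion. Let $z_S$ and $z_I$ be the unprotected fractions of the susceptible and infected subpopulations. We multiply both transmission rates of [1] by $e^{h(t)}$, where the *input* $h:\mathbb R\to\mathbb R$ is bounded and piecewise continuous. With $\tilde\beta=e^{h}(\beta_uz_I+\beta_p(1-z_I))$ and $\epsilon\in(0,1]$, the dynamics are

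$$
\begin{aligned}
\dot y&=\big[(1-y)(z_S+\alpha(1-z_S))\tilde\beta-\gamma\big]y,\\
\epsilon\dot z_S&=z_S(1-z_S)\big[c_P-L(1-\alpha)\tilde\beta y\big],\\
\epsilon\dot z_I&=z_I(1-z_I)(c_{\mathtt{IP}}-c_{\mathtt{IU}}).
\end{aligned}\tag{1}
$$

Here $\beta_u>\beta_p>0$ are the transmission rates of unprotected and protected infected individuals, and $c_{\mathtt{IU}}>c_{\mathtt{IP}}$ are their costs. The recovery rate is $\gamma>0$ and the loss upon infection is $L>0$. A susceptible individual pays $c_P>0$ to scale its risk by $\alpha\in(0,1)$. For $h=0$, (1) is the slow-fast system of [1].

We assume throughout that

$$
1-\frac{\gamma}{\alpha\beta_p}<y^*:=\frac{c_P}{L(1-\alpha)\beta_p}<1-\frac{\gamma}{\beta_p}.\tag{2}
$$

This is the regime in which the partially protected equilibrium $\mathbf{E3}$ of [1] exists.

A solution is *interior* if $(y(0),z_S(0))\in\Omega:=(0,1]\times(0,1)$ and $z_I(0)\in[0,1)$. We use two notions of long-run behavior.

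- System (1) *synchronizes* if the difference of any two interior solutions tends to zero exponentially.
- Let $h$ be $T$-periodic, and let $P:\Omega\to\Omega$ be the period map on the plane $z_I=0$, from some initial time. The system has an *$N$-horseshoe* if there are disjoint compact sets $K_1,\dots,K_N\subset\Omega$ such that, for every sequence $(j_n)_{n\ge0}$ in $\{1,\dots,N\}$, some $x\in\Omega$ satisfies $P^n(x)\in K_{j_n}$ for all $n$.

An $N$-horseshoe gives a compact forward invariant set on which $P$ factors onto the full shift on $N$ symbols. The topological entropy of $P$ is therefore at least $\log N$. For $N\ge2$, a horseshoe rules out synchronization.

For integer $j$, let $\|h\|_j=\max_{i\le j}\sup|h^{(i)}|$. For $r\in(2,3]$, let $\|h\|_r$ be the larger of $\|h\|_2$ and the Hölder constant of $\ddot h$ with exponent $r-2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the model parameters. They never depend on $\epsilon$.

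Set

$$
\beta=\beta_p,\quad \lambda=\beta y^*,\quad \mu=\sqrt{\epsilon/c_P},\quad u=\log\frac{z_S}{1-z_S},\quad q(u)=\alpha+\frac{1-\alpha}{1+e^{-u}}.
$$

Then $\mu\le C$, and (2) says that $q^*:=\gamma/(\beta-\lambda)\in(\alpha,1)$. On $z_I=0$, system (1) becomes

$$
\dot y=\big[(1-y)q(u)\beta e^h-\gamma\big]y,\qquad \mu^2\dot u=1-\beta e^hy/\lambda.\tag{3}
$$

Off this plane, (3) holds after adding to $h$ the term

$$
\log\big(1+(\beta_u/\beta_p-1)z_I(t)\big),\tag{4}
$$

which decays exponentially along interior solutions. Thus the behavior of the infected subpopulation is itself an input of the kind studied here.

**Lemma 1 (Uniform ultimate bounds).** *There are constants $\delta_1,M>0$, independent of $\epsilon$, such that if $|h(t)|\le\delta_1$ for all large $t$, then every solution of (3) with $y(0)\in(0,1]$ eventually satisfies $|\log(y/y^*)|\le M$ and $\mu^2|u|\le M$.*

*Proof.* Put $\chi=\log(y/y^*)$ and $w=\mu^2u$. Then
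$$\dot\chi=q(u)e^h(\beta-\lambda e^\chi)-\gamma,\qquad \dot w=1-e^{\chi+h}.$$
Both derivatives are bounded, and $\chi\le\log(1/y^*)$. Since $q^*\in(\alpha,1)$ and $\mu\le C$, we can fix a small $d>0$, a large $w_0$ and a small $\delta_1\le d/2$ such that

- $\dot\chi\ge c$ if $w\ge w_0$ and $\chi\le2d$;
- $\dot\chi\le-c$ if $w\le-w_0$ and $\chi\ge-2d$;
- $\dot w\le-c$ if $\chi\ge d$, and $\dot w\ge c$ if $\chi\le-d$.

While $w<-w_0$, the variable $\chi$ enters $(-\infty,-d]$ in bounded time and stays there, after which $\dot w\ge c$. Hence $w\ge-w_0$ at some time, and $w\ge-C$ from then on.

After that time, while $\chi<-d$, the variable $w$ enters $[w_0,\infty)$ in bounded time and stays there, after which $\dot\chi\ge c$. Hence eventually $\chi\ge-C$.

After that time, while $w>w_0$, the variable $\chi$ enters $[d,\infty)$ in bounded time and stays there, after which $\dot w\le-c$. Hence eventually $w\le C$. ∎

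## III. Stability Margins and Their Sharpness

This section gives sufficient conditions for synchronization and then shows that they are optimal up to constants. Table I collects these results and those of Section IV. All propositions are proved in the Appendix.

**Table I.** Synchronization and horseshoes under (2), for small $\epsilon$.

| Class of inputs | Synchronization | Horseshoe |
|---|---|---|
| Bounded | every $h$ with $\Vert h\Vert_0\le\delta\epsilon^{5/4}$ | some $h$ with $\Vert h\Vert_0\le C\epsilon^{5/4}$ |
| $\Vert h\Vert_2\le\delta$, with $r\in(2,3]$ | every $h$ with $\Vert h\Vert_r\le\delta\epsilon^{(5-2r)/4}$ | some $h$ with $\Vert h\Vert_r\le C\epsilon^{(5-2r)/4}$ |
| $\Vert h\Vert_2\le\delta$, independent of $\epsilon$ | every $h\in C^r$ with $r>5/2$ | some $h\in C^{5/2}$, along a sequence $\epsilon_n\to0$ |
| $\eta h_0$, with $h_0$ periodic, piecewise $C^2$ and discontinuous | $\eta\le c\,\epsilon^{5/4}$ | $C\sqrt\epsilon\le\eta\le c$ |

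In the last row, the constants also depend on $h_0$.

### A. Conditions for Synchronization

**Proposition 1 (Global synchronization).** *Assume (2). There is $\delta>0$, depending only on the model parameters, such that for every $\epsilon\in(0,1]$, system (1) synchronizes under either of the following conditions:*

*(i) $\|h\|_0\le\delta\epsilon^{5/4}$;*

*(ii) $\|h\|_2\le\delta$ and $\|h\|_r\le\delta\epsilon^{(5-2r)/4}$ for some $r\in(2,3]$.*

*If $h$ is also $T$-periodic, then all interior solutions converge to a single $T$-periodic solution.*

For $r>5/2$, the second bound in (ii) tends to infinity as $\epsilon\to0$. Hence every fixed input with $\|h\|_2\le\delta$ and $\|h\|_r<\infty$ for some $r>5/2$ gives synchronization when imitation is fast enough.

### B. Sharpness of the Conditions

**Proposition 2 (Optimality of the exponents).** *Assume (2), and fix $T>0$ and $N\ge2$.*

*(i) There is a constant $C$, depending also on $T$ and $N$, with the following property. For every sufficiently small $\epsilon$, some smooth $T$-periodic input gives an $N$-horseshoe and satisfies*
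$$\|h\|_0\le C\epsilon^{5/4},\qquad \|h\|_r\le C\epsilon^{(5-2r)/4}\quad\text{for all } r\in[2,3].$$

*(ii) For every $\delta'>0$, there are a single $T$-periodic input with $\|h\|_2\le\delta'$ and $\|h\|_{5/2}<\infty$, and a sequence $\epsilon_n\to0$, such that (1) has an $N$-horseshoe for every $\epsilon=\epsilon_n$.*

Thus, among fixed periodic inputs that are small in $C^2$, membership in $C^r$ guarantees synchronization for all small $\epsilon$ **if and only if $r>5/2$**.

**Remark 1.** The exponents have a heuristic explanation. Near $\mathbf{E3}$, the system is an oscillator with frequency of order $1/\mu$ and damping of order one. A resonant input of size $\eta$ moves $u$ by about $\eta/\mu^2$. This shifts the frequency by about $(\eta/\mu^2)^2/\mu$. The shift competes with the damping when $\eta\approx\mu^{5/2}$, that is, when $\eta\approx\epsilon^{5/4}$. A $C^r$ input can have a component of size $\mu^r$ at frequency $1/\mu$, which gives $r=5/2$.

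## IV. Discontinuous Seasonality under Timescale Separation

The inputs in Proposition 2 are tuned to the system. We now consider ordinary profiles, such as the square wave that describes school terms.

### A. Prediction of the Reduced Dynamics

The reduction of [1], [3] replaces imitation by an instantaneous best response. With an input, it reads

$$
\dot y=\big[(1-y)q\beta e^h-\gamma\big]y,\qquad
q\in\begin{cases}\{1\},&\beta e^hy<\lambda,\\ [\alpha,1],&\beta e^hy=\lambda,\\ \{\alpha\},&\beta e^hy>\lambda.\end{cases}\tag{5}
$$

Since $q$ is nonincreasing in $y$, any two positive solutions satisfy
$$\frac{d}{dt}\,|\log y_1-\log y_2|\le-\alpha\beta e^h|y_1-y_2|$$
almost everywhere. So $y_1-y_2$ is integrable and Lipschitz, and it tends to zero. The reduced dynamics therefore forget their initial condition under *every* bounded input.

### B. Behavior of the Coupled Dynamics

**Proposition 3 (Horseshoes from arbitrarily weak jumps).** *Assume (2). Let $h_0$ be $T$-periodic and piecewise $C^2$, with $J\ge1$ jump discontinuities per period. There is $c>0$, depending also on $h_0$, such that the following hold for $h=\eta h_0$ whenever $0<\eta\le c$ and $0<\epsilon\le c\eta^2$:*

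*(i) system (1) has an $N$-horseshoe with $N\ge\max\{2,c\eta^{-J}\}$;*

*(ii) two interior solutions satisfy $\limsup_{t\to\infty}|y_1(t)-y_2(t)|\ge c\eta$.*

**Remark 2.** The gap in (ii) does not shrink as $\epsilon\to0$. The convergence of the reduced equation therefore does not transfer to the coupled dynamics, even under arbitrarily weak seasonality. This is consistent with the propositions of [1], which concern $h=0$.

**Remark 3.** The entropy bound $J\log(1/\eta)-O(1)$ *increases* as the seasonality weakens. A jump of size $\eta$ starts an oscillation in which $z_S$ alternates between values near $0$ and near $1$, with period of order $\eta$. A weaker jump thus allows more cycles before the next one, and the phase at the next jump is more sensitive to the initial state.

## V. Conclusions

We determined how far the stability of the partially protected endemic equilibrium extends to time-varying transmission under fast imitation. The amplitude margin is of exact order $\epsilon^{5/4}$, and the critical Hölder exponent for weak fixed inputs is $5/2$. Weak piecewise smooth periodic profiles with a jump produce horseshoes for all sufficiently small $\epsilon$. The reduced dynamics detect none of these effects.

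Our upper and lower bounds match in their exponents but not in their constants. We have not shown that the chaotic sets attract a set of initial states of positive measure. We also leave open the opposite regime, in which the epidemic is faster than behavior.

## Appendix

### A. Moving Coordinates and a Normal Form

Write $h=g+k$, where $g\in C^3$, $\|g\|_2\le\delta_0$ and $\|k\|_0\le1$. Here $\delta_0$ is a small constant. The *size* of this decomposition is
$$B=\max\big\{\|g\|_2,\ \mu^{1/2}\|g^{(3)}\|_0,\ \mu^{-5/2}\|k\|_0\big\}.$$
Define $a(t)$, $\bar u(t)$ and $m(t)$ by
$$a=\beta e^g-\lambda,\qquad a\,q(\bar u)=\gamma-\dot g,\qquad m=1-\mu^2\dot{\bar u}.$$
For small $\delta_0$, the function $\bar u$ is well defined and close to $q^{-1}(q^*)$, and $m$ is close to $1$. Moreover, $|\dot a|+|\dot{\bar u}|\le C\|g\|_2$ and $|\ddot{\bar u}|\le CB\mu^{-1/2}$.

Introduce
$$p=u-\bar u,\quad \xi=\frac1\mu\log\frac{\beta e^gy}{\lambda m},\quad v=\frac{e^{\mu\xi}-1}{\mu},\quad G(t,p)=a\big[q(\bar u+p)-q(\bar u)\big].$$
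Writing $q=q(\bar u+p)$, substitution into (3) gives

$$
\dot p=-\frac v\mu+e_1,\qquad \dot\xi=\frac G\mu-\lambda qv+e_2,\tag{6}
$$

where

$$
\begin{aligned}
e_1&=\mu\dot{\bar u}\,v-\mu^{-2}me^{\mu\xi}(e^k-1),\\
e_2&=\mu\lambda q\dot{\bar u}\,e^{\mu\xi}+\mu\ddot{\bar u}/m+\mu^{-1}(e^k-1)\,q\,(\beta e^g-\lambda me^{\mu\xi}).
\end{aligned}\tag{7}
$$

Wherever $|\mu\xi|\le C$, these terms satisfy

$$
|e_1|\le CB(\sqrt\mu+|\xi|),\qquad |e_2|+|\nabla_{p,\xi}\,e_1|+|\nabla_{p,\xi}\,e_2|\le CB\sqrt\mu.\tag{8}
$$

**Lemma 2 (Attracting tube).** *If $B\le\delta$ and $\delta>0$ is sufficiently small, independently of $\epsilon$, then every solution of (3) with $y(0)\in(0,1]$ eventually satisfies $|p|+|\xi|\le C\delta\sqrt\mu$.*

*Proof.* By Lemma 1, eventually $|\mu\xi|\le C$ and $\mu^2|p|\le C$. Put
$$\psi=\min\{p^2,|p|\},\qquad E=\xi^2+\psi,\qquad U(t,p)=\int_0^pG(t,p')\,dp'.$$
In this region the following bounds hold with uniform constants:

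- $v^2$, $\xi v$ and $\mu^{-2}(e^{\mu\xi}-1-\mu\xi)$ are comparable to $\xi^2$;
- $U$ and $pG$ are comparable to $\psi$, and $G^2+\mu^2p^2\le C\psi$;
- $|\partial_tU|\le C\delta\psi$, because $|q'(\bar u+p)-q'(\bar u)|\le C\min\{|p|,1\}$.

For a small constant $\kappa>0$, the function
$$V=\mu^{-2}(e^{\mu\xi}-1-\mu\xi)+U-\kappa\mu\xi p$$
is therefore comparable to $E$. By (6),

$$
\begin{aligned}
\dot V={}&-\lambda qv^2-\kappa pG+\kappa\xi v+\kappa\lambda qv\mu p\\
&+\partial_tU+(G-\kappa\mu\xi)e_1+(v-\kappa\mu p)e_2.
\end{aligned}
$$

The first line is at most $-c\xi^2-c\kappa\psi+C\kappa(\xi^2+|\xi|\sqrt\psi)$. By Young's inequality, it is at most $-cE$ once $\kappa$ is fixed small enough. By (8), the second line is at most $C\delta(E+\sqrt{\mu E})$.

For small $\delta$, it follows that $\dot V\le-cV+C\delta^2\mu$. Thus eventually $E\le C\delta^2\mu<1$, and then $E=\xi^2+p^2$. ∎

Next put
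$$\omega=\sqrt{aq'(\bar u)},\qquad b=\lambda q(\bar u),\qquad \bar z=\frac1{1+e^{-\bar u}}.$$
Both $\omega$ and $b$ lie in $[c,C]$, and $|\dot\omega|\le C\|g\|_2$.

**Lemma 3 (Normal form).** *On a fixed neighborhood of $(p,\xi)=0$, there is a uniformly bi-Lipschitz complex coordinate $Y$ that vanishes at the origin and depends on time only through $(g,\dot g)$. In this coordinate,*

$$
\dot Y=\frac i\mu\big[\omega Y+Q_3+Q_4\big]+\frac{\dot\omega}{\omega}\operatorname{Re}Y-ib\operatorname{Im}Y+f(t)+Q_1,\tag{9}
$$

*where $f=(\omega e_1+ie_2)|_{p=\xi=0}$ and the following hold.*

*(i) $Q_3$ is a homogeneous cubic in $(Y,\bar Y)$ whose coefficients are smooth functions of $(g,\dot g)$. The coefficient of $Y^2\bar Y$ is*
$$\sigma=-\frac{1-\bar z(1-\bar z)}{24\,\omega}\le-c.$$

*(ii) $Q_1$ and $Q_4$ vanish at $Y=0$. Their real Jacobians in $Y$ satisfy $|DQ_4|\le C|Y|^3$ and $|DQ_1|\le C(|Y|+B\sqrt\mu)$.*

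*Proof.* Split the vector field (6) as
$$\mu^{-1}(-\xi,G)+(0,-b\xi)+(e_1,e_2)|_{p=\xi=0}+\text{remainder}.$$
The remainder vanishes at the origin. By (8) and the identity $\partial_\xi[(v-\xi)/\mu]=v$, its Jacobian is $O(|p|+|\xi|+B\sqrt\mu)$.

Let $Z=\omega p+i\xi$ and $\Sigma=Z+\bar Z$. By Taylor expansion of the logistic function, the frozen field $(-\xi,G)$ becomes
$$i\omega\big[Z+n_2\Sigma^2+n_3\Sigma^3+O(|Z|^4)\big],\qquad n_2=\frac{1-2\bar z}{8\omega},\quad n_3=\frac{1-6\bar z(1-\bar z)}{48\omega^2}.$$
Set $Y=Z+n_2(-Z^2+2Z\bar Z+\bar Z^2/3)$. By the chain rule, the same field becomes
$$i\omega\big[Y+n_3\Sigma^3+n_2^2\Sigma^2(-4Z+\tfrac43\bar Z)+O(|Z|^4)\big].$$
Replacing $Z$ by $Y$ in the cubic terms changes only the smooth quartic remainder. The coefficient of $Y^2\bar Y$ in $Q_3$ is $\omega(3n_3-\tfrac{20}{3}n_2^2)$, which equals $\sigma$.

The other three parts of the field are multiplied by the Jacobian of $(p,\xi)\mapsto Y$. This Jacobian differs from that of $(p,\xi)\mapsto Z$ by a term linear in $(p,\xi)$. The explicit time dependence of $Y$ contributes $\dot\omega p$ and a quadratic form with bounded coefficients. Collecting these terms gives (9) and (ii). ∎

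### B. Proof of Proposition 1

**Step 1: Decomposition of the input.** In case (i), take $g=0$ and $k=h$. In case (ii), choose a smooth kernel $\phi$ supported in $[-1,1]$, with integral one and vanishing first and second moments. Set $g(t)=\int\phi(s)h(t-\mu s)\,ds$ and $k=h-g$. Taylor's theorem and $\int\phi'=0$ give
$$\|g\|_2\le C\|h\|_2,\qquad \|k\|_0\le C\mu^r\|h\|_r,\qquad \|g^{(3)}\|_0\le C\mu^{r-3}\|h\|_r.$$
In both cases, $B\le C\delta$.

**Step 2: Contraction.** Take two interior solutions of (1). Absorbing (4) into $k$, we see that they solve (3) with inputs $g+k_1$ and $g+k_2$, where $k_1-k_2$ decays exponentially. After some time, both decompositions have size at most $C\delta$.

The coordinate $Y$ does not depend on $k$. By Lemma 2, both solutions eventually lie in the disc $|Y|\le C\delta\sqrt\mu$. On this disc, $(Q_3+Q_4)/\mu$ has Lipschitz constant $O(\delta^2)$ and $Q_1$ has Lipschitz constant $O(\delta)$. The difference $\Delta=\Delta_1+i\Delta_2$ of the two solutions therefore satisfies
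$$\dot\Delta=\frac{i\omega}\mu\Delta-ib\Delta_2+O(\delta|\Delta|)+O_\epsilon(|k_1-k_2|),$$
where only the last constant may depend on $\epsilon$.

For a small constant $\kappa>0$, the form $V_\Delta=|\Delta|^2-\kappa\mu\Delta_1\Delta_2$ is comparable to $|\Delta|^2$. The first two terms in $\dot\Delta$ contribute
$$-2b\Delta_2^2-\kappa\omega(\Delta_1^2-\Delta_2^2)+\kappa\mu b\Delta_1\Delta_2\le-c|\Delta|^2$$
to its derivative. For small $\delta$, we obtain $\dot V_\Delta\le-cV_\Delta+O_\epsilon(|k_1-k_2|^2)$. Hence $\Delta\to0$ exponentially, and (1) synchronizes.

**Step 3: Periodic inputs.** Apply Step 2 to a solution and its shift by $T$. The values of the solution at the times $nT$ then form a Cauchy sequence. By Lemma 1, the limit lies in $\Omega\times\{0\}$. It is a fixed point of the period map, and by Step 2 its orbit attracts all interior solutions. ∎

### C. A Horseshoe Criterion

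We use the path-stretching method of [15], [16] in the following form. Let $R:\mathbb R^2\to[0,\infty)$ be continuous, with compact sublevel sets and $R(X,0)=|X|$. Fix $s>0$. For a level $R_0>s$, define
$$S(R_0)=\{(X,W):\ |R(X,W)-R_0|\le s,\ W\ge-s\}.$$
Its two *sides* are the subsets on which $R=R_0\pm s$. A *crossing* is a path in $S(R_0)$ that joins the sides. One example is the segment $[R_0-s,R_0+s]\times\{0\}$.

A continuous map *stretches $S(R_0)$ $N$ times across $S(R_1)$* if there are disjoint compact sets $K_1,\dots,K_N\subset S(R_0)$ with the following property. For each $j$, every crossing of $S(R_0)$ has a subpath in $K_j$ whose image is a crossing of $S(R_1)$.

Stretching numbers multiply under a composition $P_2\circ P_1$, as the sets $K_i\cap P_1^{-1}(K_j')$ show. If a period map stretches a set $N$ times across itself, then it has an $N$-horseshoe. Indeed, a symbol sequence determines nested compact subpaths of a fixed crossing, and any point common to them has the prescribed itinerary.

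**Lemma 4 (Twist followed by a kick).** *Let $F:S(R_0)\to\mathbb R^2\setminus\{0\}$ be continuous, with a continuous polar angle $\varphi:S(R_0)\to\mathbb R$. Let $D\ne0$. Suppose that*

*(i) $\big|R(F)-|D|\big|\le R_1-2s$ and $R(F)+|D|\ge R_1+2s$ throughout $S(R_0)$;*

*(ii) the values of $\varphi$ on the two sides are separated by an interval of length $2\pi(N+1)$.*

*Then $F+(D,0)$ stretches $S(R_0)$ $N$ times across $S(R_1)$. If $R$ is the Euclidean norm, so does every continuous map within distance $s$ of $F+(D,0)$.*

*Proof.* The separating interval contains $N$ successive intervals of the form $I_n=[2\pi n,2\pi n+\pi]$. Let the sets $K_j$ be their preimages under $\varphi$.

Every crossing has a subpath in $\varphi^{-1}(I_n)$ along which $\varphi$ passes from one end of $I_n$ to the other. Its image under $F$ lies in $W\ge0$ and has one endpoint on each half of the $X$-axis. By (i), after translation by $(D,0)$ one endpoint has $R\le R_1-2s$ and the other has $R\ge R_1+2s$. The translated path therefore contains a crossing of $S(R_1)$.

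In the Euclidean case, a perturbation of size $s$ leaves the path in $W\ge-s$. Its endpoints still satisfy $R\le R_1-s$ and $R\ge R_1+s$, so the same conclusion holds. ∎

### D. Proof of Proposition 2

**Lemma 5 (Resonant burst).** *Given $T>0$ and $N\ge2$, there is a constant $C_N$ with the following property. Let $g$ be smooth and $T$-periodic, with $\|g\|_2\le\delta_0$. For all sufficiently small $\mu$, depending on $g$, there is a smooth $T$-periodic $k$ with*

$$
\|k^{(j)}\|_0\le C_N\,\mu^{5/2-j},\qquad j=0,1,2,3,\tag{10}
$$

*such that every $T$-periodic input sufficiently close to $g+k$ in $\|\cdot\|_0$ gives an $N$-horseshoe. The constant $C_N$ does not depend on $g$ or $\mu$.*

*Proof.* **Step 1: A model equation.** Since $\delta_0$ is small, $d(t):=b/2-\dot\omega/(2\omega)$ lies in $[0,C]$. Consider

$$
\dot\zeta=-d\,\zeta+iK^2\sigma|\zeta|^2\zeta+A(t),\qquad 0\le t\le T.\tag{11}
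$$

For $A=0$, its time-$T$ map is $\zeta\mapsto\rho\,e^{-iK^2\tau|\zeta|^2}\zeta$, where
$$\rho=e^{-\int_0^Td}\in[\rho_0,1],\qquad \tau=-\int_0^T\sigma(t)\,e^{-2\int_0^td}\,dt\ge\tau_0.$$
The constants $\rho_0,\tau_0>0$ do not depend on $g$. Put $s=\rho_0/4$, and fix $K$ with $4sK^2\tau_0\ge2\pi(N+2)$.

Let $A\ge0$ be smooth and supported in $(T-\ell,T)$, with integral one. Solutions of (11) that start in $|\zeta|\le2$ stay in $|\zeta|\le3$. On such initial data, the time-$T$ map is therefore within $C(1+K^2)\ell$ of
$$\zeta\mapsto\rho\,e^{-iK^2\tau|\zeta|^2}\zeta+1.$$
Fix $\ell$ and $A$, independently of $g$, so that this error is at most $s/4$.

**Step 2: Realization by an input.** Put $\theta(t)=-\int_t^T\omega$. On $[0,T]$, define
$$k=-2K\mu^{5/2}\,\omega^{-1}A\cos(\theta/\mu),$$
and extend $k$ periodically. In $k^{(j)}$, the term of order $\mu^{5/2-j}$ has a coefficient bounded independently of $g$. All other terms carry higher powers of $\mu$. This gives (10) for small $\mu$.

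In the rest of this step, error constants may depend on $g$, $K$ and $A$. The size $B$ stays bounded as $\mu\to0$, and (7) gives
$$f=2K\sqrt\mu\,A\cos(\theta/\mu)+O(\mu).$$
Substitute $Y=K\sqrt\mu\,e^{i\theta/\mu}\zeta$ in (9). For $|\zeta|\le4$, the result is (11), plus an error $O(\sqrt\mu)$, plus finitely many terms
$$\Phi(t)\,e^{in\theta/\mu}\zeta^j\bar\zeta^{\,l}\qquad\text{with } n\ne0\text{ and }\Phi\text{ smooth}.$$
Here $\dot\zeta=O(1)$ and $\dot\theta=\omega\ge c$. Integration by parts shows that each such term has integral $O(\mu)$ over any subinterval of $[0,T]$. By Gronwall's inequality, the exact solution stays within $O(\sqrt\mu)$ of the solution of (11), uniformly for $|\zeta(0)|\le2$.

**Step 3: The horseshoe.** The chart $Y/(K\sqrt\mu)$ is the same at times $0$ and $T$, and $\theta(T)=0$. In this chart, for small $\mu$, the period map is within $s/2$ of $F+1$ on $|\zeta|\le2$, where
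$$F(\zeta)=\rho\,e^{-i\theta(0)/\mu-iK^2\tau|\zeta|^2}\zeta.$$

Apply Lemma 4 with the Euclidean norm and $R_0=R_1=D=1$. On $S(1)$ we have $2s\le|F|\le2-2s$, which is hypothesis (i). The set $S(1)$ misses the negative imaginary axis, so $\arg\zeta$ has a continuous branch with values in $(-\pi/2,3\pi/2)$. The angles of $F$ on the two sides are thus separated by at least $4sK^2\tau-2\pi\ge2\pi(N+1)$, which is hypothesis (ii).

Finally, for fixed $\mu$ the period map depends continuously on the input in $\|\cdot\|_0$, uniformly on compact sets. For nearby inputs it remains within $s$ of $F+1$ in the same chart, and Lemma 4 still applies. ∎

By (10), the function $k$ satisfies

$$
|\ddot k(t)-\ddot k(t')|\le2C_N\min\{\mu^{1/2},\ \mu^{-1/2}|t-t'|\}.\tag{12}
$$

**Part (i).** Take $g=0$ and $h=k$. By (10) and (12), $\|h\|_0\le C\mu^{5/2}$ and $\|h\|_r\le C\mu^{5/2-r}$ for $r\in[2,3]$. These are the stated bounds.

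**Part (ii).** Starting from $g_0=0$, apply Lemma 5 to $g_{n-1}$ with $\mu=\mu_n$ to obtain $k_n$, and put $g_n=g_{n-1}+k_n$. Let $\varepsilon_n'>0$ be such that the horseshoe at $\mu_n$ persists for all $T$-periodic inputs within uniform distance $\varepsilon_n'$ of $g_n$.

At each stage, choose $\mu_n$ so small that the lemma applies, that $\mu_n\le\mu_{n-1}/2$ if $n\ge2$, and that
$$\|k_n\|_2\le2^{-n}\min\{\delta',\delta_0\},\qquad \|k_n\|_0\le2^{-n}\varepsilon_j'\quad\text{for all } j<n.$$
Then $h=\sum_nk_n$ satisfies $\|h\|_2\le\delta'$ and $\|h-g_n\|_0\le\varepsilon_n'$. It therefore gives an $N$-horseshoe at each $\epsilon_n=c_P\mu_n^2$.

To bound its Hölder norm, sum (12) over $n$. Use the first bound when $\mu_n\le|t-t'|$ and the second otherwise. Both sums are dominated by geometric series, so $|\ddot h(t)-\ddot h(t')|\le C|t-t'|^{1/2}$. ∎

### E. Proof of Proposition 3

In this proof, constants may depend on $h_0$. Put $\nu=\mu^2/\eta^2$. The symbol $o(1)$ denotes a quantity that tends to zero as $(\eta,\nu)\to(0,0)$, uniformly over the times and states considered. It suffices to prove the claims for all sufficiently small $\eta$ and $\nu$.

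**Step 1: Rescaling.** Let $t_0<t_1<\dots<t_J=t_0+T$ be successive jump times of $h_0$, and let $D_i\ne0$ be the jump at $t_i$. Define
$$X=\frac1\eta\log\frac{\beta e^hy}{\lambda},\qquad W=\nu u.$$
At time $t_i$, the point $(X,W)$ is translated by $(D_i,0)$. Between jumps, and on bounded sets, (3) becomes

$$
\dot X=\frac{\Gamma(W)}\eta+\dot h_0+q\,(\beta h_0-\lambda X)+O(\eta),\qquad \dot W=-\frac{e^{\eta X}-1}{\eta^2},\tag{13}
$$

where $q=q(W/\nu)$ and $\Gamma=(\beta-\lambda)(q-q^*)$.

Put $a_+=(\beta-\lambda)(1-q^*)>0$ and $a_-=(\beta-\lambda)(q^*-\alpha)>0$. Define
$$U_0(W)=\max\{a_+W,\,-a_-W\},\qquad R(X,W)=\sqrt{X^2+2U_0(W)}.$$
The function $q(u)$ approaches its limits exponentially as $u\to\pm\infty$. Hence both $\int_0^W\Gamma$ and $W\Gamma(W)$ equal $U_0(W)+O(\nu)$.

Set $b_*=\lambda q^*$ and $\rho_i=e^{-b_*(t_i-t_{i-1})/3}<1$. The cyclic equations
$$R_i^2=\rho_i^2R_{i-1}^2+D_i^2\quad(1\le i\le J),\qquad R_J=R_0,$$
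have a positive solution, since their composition is an affine contraction in $R_0^2$ with positive constant term. This solution satisfies

$$
\big|\rho_iR_{i-1}-|D_i|\big|<R_i<\rho_iR_{i-1}+|D_i|.\tag{14}
$$

Fix $s>0$ so small that all inequalities in (14) hold with margin $4s$, and that $\sqrt{2a_-s}<R_i-s$ for all $i$. Then each $S(R_i)$ misses the negative $W$-axis, so it has a continuous polar angle in $(-\pi/2,3\pi/2)$.

In Steps 2 and 3, we follow a solution on $(t_{i-1},t_i)$ that starts in $S(R_{i-1})$.

**Step 2: Decay of the radius.** While $R\le2R_{i-1}$, the function
$$H=\eta^{-2}(e^{\eta X}-1-\eta X)+\int_0^W\Gamma$$
equals $R^2/2+o(1)$. In its derivative along (13), the terms of order $1/\eta$ cancel, and

$$
\dot H=\dot h_0X+\beta h_0\,qX-\lambda qX^2+o(1).\tag{15}
$$

Equation (13) also yields

$$
\begin{aligned}
\eta\dot W&=-X+o(1),\\
\eta\tfrac{d}{dt}\big(X^j/j\big)&=(\beta-\lambda)(q-q^*)X^{j-1}+o(1),\qquad j=2,3,\\
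\eta\tfrac{d}{dt}(XW)&=U_0-X^2+o(1)=H-\tfrac32X^2+o(1).
\end{aligned}
$$

Each left-hand side is $\eta$ times the derivative of a bounded function. By integration by parts, each of
$$X,\qquad (q-q^*)X,\qquad (q-q^*)X^2,\qquad H-\tfrac32X^2$$
has integral $o(1)$ over any subinterval. The same holds after multiplication by a fixed piecewise $C^1$ function of time.

Integrating (15) therefore gives
$$H(t)=H(t_{i-1})-\frac{2b_*}{3}\int_{t_{i-1}}^tH+o(1).$$
By Gronwall's inequality,

$$
R(t)=R(t_{i-1})\,e^{-b_*(t-t_{i-1})/3}+o(1).\tag{16}
$$

In particular, $R$ stays below $2R_{i-1}$ and away from zero, so (16) holds up to time $t_i$.

**Step 3: Rotation.** In the fast time $t/\eta$, these solutions are uniformly Lipschitz. Consider any uniform limit of them on a bounded fast-time interval, as $(\eta,\nu)\to0$. By (16), $R$ is a positive constant along the limit. By (13), the limit satisfies

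$$
W'=-X,\qquad X'=\begin{cases}a_+,&W>0,\\-a_-,&W<0.\end{cases}\tag{17}
$$

At a zero of $W$ we have $|X|=R>0$, so zeros are isolated and the limit is determined by its initial point. It turns clockwise once around the origin in time $\Pi R$, where $\Pi=2/a_++2/a_-$.

By the Arzelà–Ascoli theorem, the polar angle of the exact solution thus changes by $-2\pi+o(1)$ over every interval $[t,t+\eta\Pi R(t)]$ between the jumps. Partition $(t_{i-1},t_i)$ into successive intervals of this form and one shorter remainder, on which the angle changes by $O(1)$. By (16), the number of full intervals is $(\eta\Pi)^{-1}\big(\int dt/R+o(1)\big)$. The total change of angle is therefore

$$
-\frac{\Theta_i+o(1)}{\eta\,R(t_{i-1})},\qquad \Theta_i=\frac{2\pi}{\Pi}\int_0^{t_i-t_{i-1}}e^{b_*t/3}\,dt>0.\tag{18}
$$

**Step 4: The horseshoe.** Let $F_i$ be the flow map from just after $t_{i-1}$ to just before $t_i$. The initial angle plus the accumulated change defines a continuous polar angle $\varphi_i$ of $F_i$ on $S(R_{i-1})$.

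By (16), $R(F_i)$ is within $2s$ of $\rho_iR_{i-1}$. The margin in (14) then gives hypothesis (i) of Lemma 4. By (18), the values of $\varphi_i$ on the two sides are separated by at least $c/\eta$. Hence $F_i+(D_i,0)$ stretches $S(R_{i-1})$ at least $\max\{3,c/\eta\}$ times across $S(R_i)$.

The composition of these $J$ maps is the period map, and $R_J=R_0$. This proves (i).

**Step 5: Separation of prevalence.** Choose two horseshoe orbits whose values of $\varphi_1$ lie, in every period, in $I_n$ and $I_{n+2}$ respectively. Their angles differ by less than $2\pi$ at time $t_0$ and by at least $3\pi$ at time $t_1$. So in every period there is a time between these two jumps at which the angles differ by exactly $3\pi$. The two points then lie on opposite rays.

Take an interval of length $\eta$ that has this time as an endpoint and lies between the two jumps. We claim that $\max|X_1-X_2|\ge c$ on this interval. Otherwise, along a sequence $(\eta,\nu)\to0$, we would obtain two nonzero solutions of (17) with $X_1\equiv X_2$ on a unit interval, lying on opposite rays at one endpoint. At that endpoint $X_1=X_2=0$, so $W_1$ and $W_2$ are nonzero and have opposite signs. Then $|X_1'-X_2'|=a_++a_-$ nearby, which is a contradiction.

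Finally, $y_j=y^*e^{-h+\eta X_j}$ and both $X_j$ are bounded. Hence $|y_1-y_2|\ge c\eta$ at some time in every period, which proves (ii). ∎
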